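# Opportunistic Scheduling with Arbitrary Deadlines over Independent Fading Channels: Speed $e$ Suffices in Underloaded Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A download in a cellular network is often useful only if it ends by a deadline. We study online policies for underloaded systems, in which an off-line scheduler could complete every download. Wu, Zhang and Liu gave an asymptotically optimal policy for identical deadlines and homogeneous channels, with the capacity region replaced by a polymatroid outer bound. We show that no online policy is optimal on the true region, and we bound the bandwidth factor, or speed, that is needed.

We propose a Quantile-Gated Earliest-Deadline-First (QG-EDF) policy for channels that are independent across users and whose laws are known on arrival. Under time scale separation, it meets all deadlines at speed $e$ for arbitrary arrival times, deadlines and channel laws, and at speed 2 when deadlines are identical. For Rayleigh fading, the speed tends to 1 as the delay tolerance of all users grows. With slightly more speed, a slotted version has exponentially small delay violation probability under i.i.d. block fading of finite variance. Finally, for identical deadlines and arbitrarily correlated channels, the optimal speed under time scale separation is exactly $e$.

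## I. Introduction

Opportunistic scheduling raises the throughput of a cell by serving users while their channels are good. Traffic such as precaching and progressive video download limits how long a scheduler can wait for good channels. Each flow arrives at an unpredictable time and has value only if the whole file is delivered by its deadline. The scheduler must therefore weigh channel quality against urgency without knowing future requests.

Several lines of work address wireless deadlines. Packet-level policies guarantee long-run delivery ratios for stochastic traffic [4], [5]. A competitive analysis is available when partial downloads have value [6]. For complete downloads, Wu, Lin, Liu and Zhang [3] obtain asymptotically optimal policies for stochastic traffic in a large-system regime.

The closest work is that of Wu, Zhang and Liu [1], which allows arbitrary arrivals. They prove that their L²HPR policy is optimal in underloaded systems as the slot length tends to zero. Their theorem assumes one common deadline, homogeneous channels, time scale separation, and the polymatroid outer bound of [2] in place of the capacity region. For real channels and distinct deadlines, they give heuristics without a guarantee.

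Related results exist in machine-job scheduling. The polymatroid model is equivalent to a set of uniform machines, on which L²HPR is a slotted form of the level algorithm [7]. With distinct deadlines, no online policy is optimal even on identical machines [8], so extra speed is the usual measure. On $m$ identical machines, Earliest-Deadline-First (EDF) succeeds at speed $2-1/m$ [9], and speed $e/(e-1)$ is reported in [10]. Such results do not transfer to fading channels, because the polymatroid bound can exceed the true region by an unbounded factor (Section III-A). Recent work on general rate polytopes [12] concerns completion and flow times rather than deadlines.

In this paper, we work with the true capacity region and prove the following bounds for underloaded systems under time scale separation. Arrival times are arbitrary throughout.

| Channels | Deadlines | Sufficient speed | Necessary speed |
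|---|---|---|---|
| independent, any laws | arbitrary | $e$ (Theorem 1) | $10/9$ (Theorem 4) |
| independent, any laws | identical | $2$ (Theorem 1) | $1027/1022$, even if i.i.d. (Theorem 4) |
| any joint law | identical | $e$ (Theorem 3) | $e$ (Theorem 3) |

The first row is our main result. It removes the first, second and fourth assumptions of [1]. Theorem 2 removes the third for i.i.d. block fading of finite variance, at the cost of a speed margin and a small violation probability. Some extra speed is unavoidable, as the second row shows. However, it vanishes for Rayleigh and finite-rate channels as the delay tolerance of all users grows (Corollary 1). We know of no earlier constant-speed guarantee for arbitrary deadlines on the true region. The first two rows are not known to be tight.

Several ingredients come from earlier work. Quantile thresholds were used for medium access in [13]. Our airtime bound is a time-dependent form of the ex ante relaxation from mechanism design [14], [15], and our argument for speed 2 follows the usual analysis of that relaxation. Extending a busy interval backwards is standard in real-time scheduling [9], [16]. The main new step is the bound on the work carried into such an interval (Lemmas 2 and 3).

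## II. System Model

We consider one base station (BS) that serves downlink users by time-division multiplexing.

### A. Traffic and Channel Model

The users form a finite set $\mathcal I$. User $i$ arrives at time $A_i$ and requests $F_i>0$ bits by the deadline $D_i>A_i$. Its *window* is $W_i=[A_i,D_i)$, of length $T_i$. The request sequence is fixed in advance but otherwise arbitrary.

The channels are stationary. The random variable $R_i\ge0$, with $0<\mathbf E R_i<\infty$, is the instantaneous rate of user $i$. We call the channels *independent* if the $R_i$ are mutually independent. Their laws may differ.

### B. Scheduling Process

Except in Section IV, we use time scale separation as in [1], [2]. The BS then chooses average rates from the capacity region

$$\mathcal C=\Big\{(\mathbf E[R_iZ_i])_{i\in\mathcal I}:\ Z_i\ge0,\ \sum_i Z_i\le1\Big\}.$$

Here the random variable $Z_i$ is the share of the channel given to user $i$, and it may depend on all the rates. The region is convex, compact and downward closed.

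A *schedule of speed $\sigma$* is a measurable function $\mathbf c(t)\in\sigma\mathcal C$ with $c_i(t)=0$ outside $W_i$. Speed $\sigma$ corresponds to $\sigma$ times the bandwidth at the same spectral efficiency. The schedule is *feasible* if $\int c_i(t)\,dt\ge F_i$ for all $i$. A system is *underloaded* if it has a feasible schedule of speed 1.

An *online policy* knows, at time $t$, only the requests with $A_i\le t$ and the joint law of those users' rates. Speed $\sigma$ *suffices* for a class of systems if one online policy of speed $\sigma$ is feasible on every underloaded system in the class. A randomized policy must be feasible with probability one. Optimality in the sense of [1] is the case $\sigma=1$.

## III. Constant-Speed Policy in General-Deadline Systems

In this section, the channels are independent, and the arrival times and deadlines are arbitrary.

### A. Airtime Bound on the Capacity Region

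Write $R_i=\rho_i(U_i)$, where $\rho_i$ is nonincreasing and the $U_i$ are independent and uniform on $[0,1]$. At an atom of $R_i$, the BS draws $U_i$ uniformly from the corresponding interval. Small $U_i$ means a good channel. Let

$$G_i(q)=\int_0^q\rho_i(u)\,du .$$

This is the average rate of user $i$ when it is served in the best fraction $q$ of its channel states. The function $G_i$ is continuous, nondecreasing and concave, with $G_i(0)=0$. For any random variable $Z\in[0,1]$,

$$\mathbf E[R_iZ]\le G_i(\mathbf EZ).\tag{1}$$

Indeed, if $\mathbf EZ>0$, take expectations in $R_iZ\le\lambda Z+(R_i-\lambda)^+$ with $\lambda=\rho_i(\mathbf EZ)$.

**Definition 1 (Airtime Demand).** The airtime demand $p_i$ of user $i$ is the least $q\in(0,1]$ with $G_i(q)=F_i/T_i$.

It exists in an underloaded system, since $F_i/T_i\le\mathbf ER_i=G_i(1)$.

**Lemma 1.** In an underloaded system, for all $s<t$,

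$$\sum_{i:\,W_i\subseteq[s,t)}p_iT_i\le t-s.\tag{2}$$

*Proof.* Take a feasible schedule of speed 1. By convexity, we may assume that it is constant between consecutive arrival times and deadlines. Let $z_i(\tau)$ be the expected share of user $i$ at time $\tau$, so that $\sum_i z_i(\tau)\le1$. By (1) and Jensen's inequality,

$$F_i\le\int_{W_i}G_i(z_i(\tau))\,d\tau\le T_i\,G_i\Big(\frac1{T_i}\int_{W_i}z_i(\tau)\,d\tau\Big).$$

Hence $\int_{W_i}z_i\ge p_iT_i$. Summing over the windows inside $[s,t)$ gives (2). ∎

The polymatroid bound cannot play this role. Take $M$ i.i.d. users with $R_i=U_i^{-1/2}$, so that $G_i(q)=2\sqrt q$. With $g_0=0$, the multi-user throughputs are

$$g_k=\mathbf E\max_{i\le k}R_i=\sqrt\pi\,\frac{\Gamma(k+1)}{\Gamma(k+\frac12)}\ge\sqrt{\pi k}.$$

L²HPR assigns the rates $c_k=g_k-g_{k-1}\ge g_k/(2k)$. By (1), $\mathbf c\in\sigma\mathcal C$ implies $\sum_kc_k^2\le4\sigma^2$. Realizing these rates therefore requires $\sigma\ge\frac14\sqrt{\pi\ln M}$.

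### B. Design of QG-EDF Policy

A user should compete for the channel only in states good enough to use its airtime efficiently. Among the competing users, the most urgent should win.

Write $j\prec i$ if $D_j<D_i$, or if $D_j=D_i$ and $A_j>A_i$. Remaining ties are broken by a fixed order of the users.

**Definition 2 (QG-EDF Policy).** Fix $K\ge1$ and $\theta\in(0,1)$, and let $q_i=\min\{1,Kp_i\}$.

a) User $i$ is *active* during $[A_i,C_i)$. Its *availability* at any time $t$ is

$$a_i(t)=\prod_{j\prec i,\ j\text{ active at }t}(1-q_j).$$

b) $C_i$ is the first time at which the *credit* $\int_{A_i}^t a_i$ reaches $\theta T_i$, or $D_i$ if that comes earlier.

c) An active user is *eligible* when $U_i\le q_i$. The BS serves the first eligible user in the order $\prec$.

The times $C_i$ are well defined by recursion along $\prec$. They are deterministic and can be tracked online. If nobody is eligible, the channel may be given to any user, and we do not count this service.

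By independence, $a_i(t)$ is the probability that no user preceding $i$ is eligible, and this event is independent of $U_i$. At speed $\sigma$, an active user thus receives the rate

$$c_i(t)=\sigma\,G_i(q_i)\,a_i(t).\tag{3}$$

Put $w_i=q_iT_i$. We use three facts:

$$1-a_k(t)=\sum_{i\prec k,\ i\text{ active at }t}q_ia_i(t),\tag{4}$$

$$\int_{A_i}^{C_i}q_ia_i(t)\,dt\le\theta w_i,\tag{5}$$

$$\sum_{i:\,W_i\subseteq[s,t)}w_i\le K(t-s).\tag{6}$$

The first is a telescoping sum, the second follows from the definition of $C_i$, and the third follows from (2).

### C. Performance of QG-EDF Policy

We show that every user collects its full credit. The difficulty is that users who arrived long ago can carry work into a short window, and (6) for that window does not count them. The next lemma controls their effect. Define

$$\ell_K=K^{1/(K-1)}\quad(K>1),\qquad \ell_1=e,\qquad \theta_K=\frac1{K\ell_K}.$$

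**Lemma 2.** Suppose that finitely many positive triples $(q_i,r_i,w_i)$ satisfy $w_i\le q_ir_i$ and $\sum_{i:\,r_i\le r}w_i\le Kr$ for all $r>0$. Let $y(r)=\sum_{i:\,r_i\ge r}q_i$. Then

$$\sum_iw_i-\int_1^\infty\big(e^{y(r)}-1\big)\,dr\le\frac1{\theta_K}-1 .$$

The proof is in Appendix A. We call the windows *laminar* if any two are disjoint or nested. This holds, in particular, for identical deadlines.

**Lemma 3.** Assume (2). Suppose that either a) $\theta=\theta_K$, or b) the windows are laminar and $\theta=1/(K+1)$. Then every user $k$ collects credit $\theta T_k$ by time $D_k$.

*Proof.* It suffices to show that $\int_{W_k}a_k\ge\theta T_k$.

In case b), if $i\prec k$ and $W_i$ meets $W_k$, then $W_i\subseteq W_k$. By (4)–(6), $\int_{W_k}(1-a_k)\le\theta KT_k$. Hence $\int_{W_k}a_k\ge(1-\theta K)T_k=\theta T_k$.

In case a), write $a=a_k$ and suppose that $\int_{W_k}a<\theta T_k$. The continuous function $\Phi(t)=\int_t^{D_k}(a-\theta)$, for $t\le D_k$, is negative at $A_k$. It tends to $+\infty$ as $t\to-\infty$, since $a=1$ before the first arrival. It therefore has a negative minimum at some $t_0<D_k$.

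Shift and rescale time so that $D_k=0$ and $t_0=-1$, keeping the $q_i$ fixed. This preserves (4)–(6). The choice of $t_0$ gives

$$\int_{-1}^0a<\theta,\qquad\int_{-r}^{-1}a\ge\theta(r-1)\quad\text{for all }r\ge1.\tag{7}$$

Let $\mathcal S=\{i\prec k:\ C_i>-1\}$ and $r_i=-A_i$. For $r\ge1$, let

$$\mathcal S(r)=\{i\in\mathcal S:\ r_i\ge r\},\qquad y(r)=\sum_{i\in\mathcal S(r)}q_i .$$

All users of $\mathcal S(r)$ are active at time $-r$. Every user preceding $k$ that is active during $[-1,0)$ belongs to $\mathcal S$. By (7), (4) and (5),

$$1-\theta<\int_{-1}^0(1-a)\le\theta\sum_{i\in\mathcal S}w_i-\int_1^\infty\sum_{i\in\mathcal S(r)}q_ia_i(-r)\,dr.\tag{8}$$

The last integral is the airtime that $\mathcal S$ received before time $-1$. We bound it from below.

Fix $r\ge1$. For $i\in\mathcal S(r)$, let $y_i$ be the sum of $q_j$ over all $j\in\mathcal S(r)$ with $j\succeq i$. Each such $j$ contributes a factor $1-q_j\le e^{-q_j}$ to $a(-r)$ that does not occur in $a_i(-r)$. Thus $a_i(-r)\ge a(-r)e^{y_i}$. Since $q_ie^{y_i}\ge e^{y_i}-e^{y_i-q_i}$, a telescoping sum gives

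$$\sum_{i\in\mathcal S(r)}q_ia_i(-r)\ge a(-r)\big(e^{y(r)}-1\big).$$

On $[1,\infty)$, the function $e^{y(r)}-1$ is a nonnegative combination of indicators of intervals $[1,r_i]$. Applying the second part of (7) to each indicator, we obtain

$$\int_1^\infty a(-r)\big(e^{y(r)}-1\big)\,dr\ge\theta\int_1^\infty\big(e^{y(r)}-1\big)\,dr .$$

Substituting in (8) and dividing by $\theta$ yields

$$\sum_{i\in\mathcal S}w_i-\int_1^\infty\big(e^{y(r)}-1\big)\,dr>\frac1\theta-1.\tag{9}$$

Every $i\in\mathcal S$ has $D_i\le0$, so $W_i\subseteq[-r_i,0)$. Hence $w_i\le q_ir_i$, and (6) gives $\sum_{i\in\mathcal S:\,r_i\le r}w_i\le Kr$. Thus (9) contradicts Lemma 2. ∎

**Theorem 1.** Consider an underloaded system with independent channels, and choose $K$ and $\theta$ as in Lemma 3. Then QG-EDF meets all deadlines at every speed

$$\sigma\ \ge\ \sigma_0:=\frac1\theta\max_i\frac{G_i(p_i)}{G_i(q_i)} .$$

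In particular, with $K=1$, speed $e$ suffices for arbitrary arrival times and deadlines. Speed 2 suffices for laminar windows, including identical deadlines.

*Proof.* By (3) and Lemmas 1 and 3, user $i$ receives $\sigma G_i(q_i)\theta T_i\ge G_i(p_i)T_i=F_i$ bits within its window. For $K=1$, we have $q_i=p_i$, and $\theta$ equals $1/e$ or $1/2$. ∎

The proof uses only condition (2). In an overloaded system, the BS can therefore admit a request exactly when $p_i$ exists and (2) remains true. Every admitted request is then completed.

A larger $K$ is useful when users tolerate delay. Following the stretch measure used in [1], we say that user $i$ has *stretch at least $\xi$* if $T_i\ge\xi F_i/\mathbf ER_i$.

**Corollary 1.** Consider underloaded systems with independent channels and arbitrary deadlines, in which every user has stretch at least $\xi$.

a) Suppose that each $R_i$ has a maximum value, taken with probability at least $\delta>1/\xi$. Then, with $K=\delta\xi$, speed $K^{1/(K-1)}=1+O(\ln K/K)$ suffices.

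b) Suppose that $R_i=B\log_2(1+\gamma_iX_i)$, where the $X_i$ are unit exponential variables and the mean signal-to-noise ratios $\gamma_i>0$ are arbitrary. If $\xi>e$, then, with $K=\ln\xi$, it suffices to use speed

$$K^{1/(K-1)}\frac{K}{K-\ln K}=1+O\Big(\frac{\ln\ln\xi}{\ln\xi}\Big).$$

*Proof.* By concavity, $G_i(1/\xi)\ge G_i(1)/\xi\ge F_i/T_i$, so $p_i\le1/\xi$. In both cases $q_i=Kp_i$, and we take $\theta=\theta_K$.

In a), $G_i$ is linear on $[0,\delta]$ and $q_i\le\delta$. Thus $G_i(q_i)=KG_i(p_i)$ and $\sigma_0=\ell_K$.

In b), memorylessness gives $G_i(q)=q\,\varphi_i(\ln(1/q))$, where $\varphi_i(x)=\mathbf E[B\log_2(1+\gamma_i(x+X_i))]$. This function is concave and nonnegative on $[0,\infty)$, so $\varphi_i(x)/x$ is nonincreasing. With $x=\ln(1/p_i)\ge K$,

$$\frac{G_i(p_i)}{G_i(q_i)}=\frac{\varphi_i(x)}{K\varphi_i(x-\ln K)}\le\frac{x}{K(x-\ln K)}\le\frac1{K-\ln K}.$$

Multiplying by $1/\theta_K=K\ell_K$ completes the proof. ∎

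For these channels, QG-EDF is thus asymptotically optimal on the true region as $\xi\to\infty$, uniformly in the arrival pattern and the number of users.

## IV. Practical Slotted Policy

We now drop time scale separation. Time is divided into slots of length $\Delta t$, and all arrival times and deadlines lie on slot boundaries. The rates are constant within a slot, independent across users, and i.i.d. across slots, with $\mathbf ER_i^2<\infty$. The BS observes the current rates and serves one user per slot.

### A. Policy Structure

The BS maintains the credits of Definition 2, which do not depend on the realized channels. In each slot, it draws a fresh uniform time $s$ from that slot. It then serves the first user, in the order $\prec$, that is active at $s$ and has $U_i\le q_i$. This is causal because nobody arrives inside a slot. If the chosen user has already finished, the slot may be reassigned.

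The benchmark is still an underloaded system, and this is a weak requirement. Suppose that a unit-speed scheduler, knowing all future requests and channel states, gives each user at least $F_i$ bits in expectation within its window. Its expected rates in each slot lie in $\mathcal C$, so the system is underloaded.

### B. Delay Violation Probability

Let $\nu_i=\int_0^{q_i}\rho_i(u)^2\,du\,/\,G_i(q_i)$. This is finite, and it is at most the peak rate of user $i$ if there is one.

**Theorem 2.** Under the assumptions of this section and of Theorem 1, run slotted QG-EDF at speed $\sigma=(1+\epsilon)\sigma_0$, where $\epsilon>0$. Then each user $i$ misses its deadline with probability at most

$$\exp\Big(-\frac{\epsilon^2}{2(1+\epsilon)}\cdot\frac{F_i}{\sigma\nu_i\Delta t}\Big).$$

*Proof.* Let $Y_n=\sigma R_i\Delta t$ if the rule selects user $i$ in slot $n$, and let $Y_n=0$ otherwise. Activity is deterministic, so the $Y_n$ are independent. Averaging over $s$ and applying Lemma 3 gives

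$$\mu:=\sum_n\mathbf EY_n=\sigma G_i(q_i)\theta T_i\ge(1+\epsilon)F_i .$$

Given that $i$ is selected, $U_i$ is uniform on $[0,q_i]$. Hence $\mathbf EY_n^2=v\,\mathbf EY_n$ with $v=\sigma\nu_i\Delta t$.

As in [19], we use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For every $\lambda>0$, Markov's inequality then gives

$$\Pr\Big\{\sum_nY_n<F_i\Big\}\le\exp\big(\lambda F_i-\lambda\mu+\lambda^2v\mu/2\big).$$

Taking $\lambda=(\mu-F_i)/(v\mu)$ gives $\exp(-(\mu-F_i)^2/(2v\mu))$. This decreases in $\mu$ for $\mu\ge F_i$, and the claim follows. ∎

The exponent is proportional to the number of slots that the file needs at rate $\sigma\nu_i$. The bound does not involve the number of users.

## V. Necessary Speed

### A. Identical-Deadline Systems with Correlated Channels

We return to time scale separation and to the common deadline of [1], but allow any joint law of the rates. Here the optimal speed can be found exactly.

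The constant $e$ also governs peak-speed minimization on one machine when the optimal speed is unknown [11]. We adapt the rate profile and the accelerating arrivals used for that problem. In our problem the capacity is known, and we make correlation supply the uncertainty, through shrinking sets as in [17].

**Theorem 3.** For identical deadlines and arbitrary arrival times, speed $e$ suffices for all joint channel laws. No smaller speed suffices, even for ON/OFF channels with identical marginal laws, and even for exchangeable channels.

*Proof.* Let $D$ be the deadline. Serve user $i$ at rate $F_i/(D-t)$ during $[A_i,D-T_i/e)$. It receives exactly $F_i$ bits.

The users served at time $t$ have $T_i<e(D-t)$, so their windows lie in $[D-e(D-t),D)$. Average a feasible unit-speed schedule over this interval. By convexity and downward closure, the vector that gives each of these users the rate $F_i/(e(D-t))$ lies in $\mathcal C$. Our rate vector thus lies in $e\mathcal C$, and it involves only users that have arrived.

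For the lower bound, fix $b\in(1,2)$ and integers $d\ge1$ and $N\ge2$. Users are located at *sites* in $V=\{1,\dots,N\}^d$. Let $O_1,\dots,O_d$ be independent subsets of $\{1,\dots,N\}$. Each is a uniform singleton with probability $2-b$ and a uniform pair otherwise. The sites in $O=O_1\times\dots\times O_d$ are ON. Users at ON sites have rate $N^d$, and all other users have rate 0.

For $\omega\in V$ and $0\le k\le d$, let $V_k$ be the set of sites that agree with $\omega$ in the first $k$ coordinates. Put $V_{d+1}=\emptyset$. Since $\Pr\{O\cap V_k\ne\emptyset\}=(b/N)^k$, the total unit-speed rate of the users in $V_k$ is at most

$$N^d(b/N)^k=b^k|V_k|.\tag{10}$$

Set $D=1$. At time $t_k=1-b^{-k}$, for $k=0,\dots,d$, one user arrives at each site of $V_k$. Every file has size

$$F=\Big(1-\frac bN\Big)\frac{e\ln b}{b}.$$

This system is underloaded for every $\omega$. To see this, always choose a uniform site among the ON sites that share the longest prefix with $\omega$. The layer $V_k\setminus V_{k+1}$ is chosen with probability at least $(b/N)^k(1-b/N)$, and the chosen site is then uniform in that layer. Each site of the layer therefore has a constant rate of at least $(1-b/N)b^k$.

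Such a site receives users at times $t_0,\dots,t_k$. Serving them in order of arrival is feasible provided that

$$(k-j+1)F\le(1-b/N)\,b^k(1-t_j)=(1-b/N)\,b^{k-j}\qquad(0\le j\le k).$$

This follows from $ex\le e^x$ with $x=(k-j+1)\ln b$.

Now draw $\omega$ uniformly, and put $t_{d+1}=1$. During $[t_k,t_{k+1})$, an online policy knows only the first $k$ coordinates of $\omega$. Given these, $\omega$ is uniform on $V_k$. By (10), the expected rate to site $\omega$ is at most $\sigma b^k$. This site requests $(d+1)F$ bits, so

$$(d+1)F\le\sigma\sum_{k=0}^db^k(t_{k+1}-t_k)=\sigma\big(d(1-1/b)+1\big).\tag{11}$$

Letting $N\to\infty$ and then $d\to\infty$ gives $\sigma\ge e\ln b/(b-1)$. Letting $b\downarrow1$ gives $\sigma\ge e$. Appendix B extends the bound to exchangeable channels. ∎

Exchangeable channels have a symmetric capacity region, so the polymatroid bound used in [1] is defined for them. On that bound, speed 1 suffices in the limit. Passing to the true region raises the worst-case speed to exactly $e$.

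### B. Systems with Independent Channels

Independence lowers the required speed for identical deadlines, but not to 1.

**Theorem 4.** a) For i.i.d. channels and identical deadlines, no speed below $1027/1022$ suffices.

b) For independent channels and arbitrary deadlines, no speed below $10/9$ suffices.

The proof is in Appendix C. Part a) shows that the optimality proved in [1] cannot be attained by any online policy on the true region, even when the other assumptions of [1] are kept.

## VI. Conclusion and Future Work

We studied underloaded flow-level systems on the true capacity region. For independent channels, QG-EDF meets arbitrary deadlines at speed $e$ and identical deadlines at speed 2. Under i.i.d. block fading of finite variance, it has a slotted form with a per-user violation bound. For identical deadlines and arbitrary correlation, the optimal speed is $e$.

We have not determined the optimal speed for independent channels and arbitrary deadlines, which lies between $10/9$ and $e$. Our results do not cover correlated channels with distinct deadlines, and they do not bound the number of rejected requests in overloaded systems.

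## Appendix A: Proof of Lemma 2

Write $\ell=\ell_K$, so that $\ell^K=K\ell$. For $r\ge1$, define

$$h(r)=\max\{1,(\ell/r)^K\},\qquad H(r)=\int_1^rh(s)\,ds .$$

Then $H(\ell)=\ell$. Indeed, the integral equals $(\ell^K-\ell)/(K-1)$ for $K>1$, and $e$ for $K=1$. Since $h\ge1$, with equality from $\ell$ onwards, we have $H(r)\le r$ for $1\le r\le\ell$ and $H(r)=r$ for $r\ge\ell$.

Put $\psi(r)=1$ for $r\le1$ and $\psi(r)=1-H(r)/r$ for $r\ge1$. This function is nonnegative and vanishes for $r\ge\ell$. It is nonincreasing because $H(r)\le r\le rh(r)$.

The tangent to the exponential at $\ln h$ gives

$$e^{y}-1\ge hy-(h\ln h-h+1).$$

Moreover, since $w_i\le q_ir_i$,

$$\int_1^\infty h(r)y(r)\,dr=\sum_{i:\,r_i>1}q_iH(r_i)\ge\sum_iw_i\big(1-\psi(r_i)\big).$$

The left side of the lemma is therefore at most

$$\sum_iw_i\psi(r_i)+\int_1^\ell(h\ln h-h+1)\,dr.\tag{12}$$

Write $\psi(r)=\int_r^\ell(-\psi'(s))\,ds$ for $r\le\ell$, and use $\sum_{i:\,r_i\le s}w_i\le Ks$. This gives

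$$\sum_iw_i\psi(r_i)\le K\int_0^\ell\psi(r)\,dr=K\ell-K\int_1^\ell\frac{H(r)}r\,dr .$$

Exchanging the order of integration,

$$K\int_1^\ell\frac{H(r)}r\,dr=\int_1^\ell h(s)\,K\ln\frac\ell s\,ds=\int_1^\ell h\ln h\,ds .$$

Hence (12) is at most $K\ell-H(\ell)+\ell-1=K\ell-1=1/\theta_K-1$. ∎

## Appendix B: Proof of Theorem 3 for Exchangeable Channels

We encode the site of a user in the scale of its request. The idea resembles the embedding of unconditional norms in symmetric norms [18].

Keep $b,d,N,O$ and $F$ as in Section V-A, and number the sites $v=1,\dots,L$, where $L=N^d$. Fix $\epsilon\in(0,1)$, and put $u_v=\epsilon^{-v}$ and $\eta_1=1/2$. Recursively choose an integer $m_v$ and then $\eta_{v+1}\in(0,\eta_v]$ so that

$$(1-\eta_v)^{m_v}\le\epsilon,\qquad(d+1)L^2u_Lm_v\eta_{v+1}\le\epsilon .$$

Let the $J_{i,v}$ be Bernoulli variables of mean $\eta_v$, independent of each other and of $O$. Give user $i$ the rate

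$$R_i=L\max_{v\in O}u_vJ_{i,v}.$$

These rates are i.i.d. given $O$, and hence exchangeable. Replace each original user at site $v$ by $m_v$ copies, each with the same window and with file size $(1-\epsilon)u_vF/m_v$.

The new system is underloaded. Whenever the original off-line schedule serves a user at an ON site $v$, serve a uniformly chosen copy $i$ with $J_{i,v}=1$. Such a copy exists with probability at least $1-\epsilon$. Each copy thus gets at least $(1-\epsilon)u_v/m_v$ times the original rate.

For the online policy, measure service at site $v$ in units of $u_v$. A copy $i$ at site $v$ satisfies

$$\frac{R_i}{u_v}\le L\Big(\mathbf 1\{v\in O\}+\epsilon+u_L\sum_{v'>v}J_{i,v'}\Big).$$

There are at most $(d+1)m_v$ copies at site $v$. By the choice of the $\eta_v$, the terms $u_L\sum_{v'>v}J_{i,v'}$, summed over all copies, have expectation at most $\epsilon$. The total scaled unit-speed rate in $V_k$ is therefore at most $b^k|V_k|+2L\epsilon$.

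The argument for (11) now gives

$$(1-\epsilon)(d+1)F\le\sigma\big(d(1-1/b)+1+2L\epsilon\big).$$

Letting $\epsilon\to0$ recovers (11). ∎

## Appendix C: Proof of Theorem 4

**a)** Let the rates be i.i.d. and uniform on $\{9,18,27\}$, and let $D=12$. Users 1 and 2 arrive at time 0 with file sizes 128 and 40. Enumerating the nine channel states gives the following facts.

- Serving user 2 exactly when $R_2\ge2R_1$ gives the rates $(16,5)$.
- Serving user 2 exactly when $R_2>R_1$ gives the rates $(14,8)$.
- $\mathbf E\max\{2R_1,R_2\}=37$ and $\mathbf E\max\{3R_1,2R_2\}=58$.

Let $x_1,x_2$ be the online service during $[0,5)$. Then $3x_1+2x_2\le290\sigma$. We consider two continuations.

In the first, user 3 arrives at time 8 with file size 72. The system is underloaded: use the rates $(16,5)$ until time 8, and then serve user 3 alone. Give the users the weights $2,1,6$, so that the weighted demand is 728. The weighted online rate is at most $37\sigma$ during $[5,8)$. Afterwards it is at most $108\sigma$, since $6R_3\ge\max\{2R_1,R_2\}$ always. Hence

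$$2x_1+x_2\ge728-543\sigma .$$

In the second, $m$ users arrive at time 5, with equal file sizes that sum to $189(1-(2/3)^m)-58$. Off line, use the rates $(14,8)$ until time 5. This completes user 2 and leaves 58 bits of user 1. Afterwards, transmit only at rate 27. Give user 1 a fraction $58/63$ of the time in which it has that rate, and share the other opportunities equally among the new users. This schedule is feasible.

The total online rate is at most $27\sigma$. Letting $m\to\infty$ therefore gives

$$x_1+x_2\ge299-189\sigma .$$

Adding the two inequalities yields $290\sigma\ge1027-732\sigma$, that is, $\sigma\ge1027/1022$.

**b)** Write requests as $(A_i,F_i,D_i)$. User 1 has constant rate 1 and request $(0,1,2)$. User 2 has rate 0 or 1 with equal probability, and request $(0,1,4)$. Let $x$ be the online service to user 2 during $[0,1)$. A third user has constant rate 1 and makes one of two requests.

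If it requests $(1,1,2)$, then serving users 1, 3 and 2 in turn is feasible off line. The online service during $[0,2)$ must satisfy $x+2\le2\sigma$.

If it requests $(2,2,4)$, then giving user 2 priority whenever it is ON during $[0,2)$ is feasible off line. Online, users 2 and 3 together receive at most $x+\sigma/2+2\sigma$, which must be at least 3.

The two inequalities give $\sigma\ge10/9$. ∎
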